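\documentclass[12pt,a4paper,leqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Th]{Remark}
\newtheorem{Ex}[Th]{Example}
\newtheorem{Def}[Th]{Definition}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\RT}{\ensuremath{(\mathrm R_T)}}
\newcommand{\ET}{\ensuremath{(\mathrm E_T)}}
\newcommand{\DT}{\ensuremath{(\mathrm D_T)}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}

\begin{document}

\title[Reconstruction with and without convexity]{Reconstruction of initial conditions in Hamilton-Jacobi equations with and without convexity}
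\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For Hamiltonians $H(x,p)$ that are convex in $p$ and satisfy standard Lipschitz conditions, Misztela and Plaskacz proved that an initial function is recovered by solving the equation forward and then backward exactly when it is the initial value of a backward solution. We keep the Lipschitz conditions. If no $H(x,\cdot)$ is a nonconstant affine function, we show that their criterion holds for all time horizons if and only if each $H(x,\cdot)$ is convex or concave, where the type may depend on $x$. Under the same restriction we characterize the convex Hamiltonians for which the forward and backward solutions of every reconstructible function coincide. In dimension one, for uniformly continuous data and for Hamiltonians that are uniformly Lipschitz in $p$ and have a complete integral, we give a criterion that needs no convexity or concavity.

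\medskip\noindent
\textbf{Keywords.} Hamilton-Jacobi equations, backward viscosity solutions, bilateral solutions, nonconvex Hamiltonians, Bolza problem, Lie bracket.

\medskip\noindent
\textbf{Mathematics Subject Classification.} 35F21, 49L25, 49N45, 34A60.
\end{abstract}

\maketitle

\section{Introduction}

\noindent Let us solve the Hamilton-Jacobi equation
\begin{equation}\label{HJ}
\partial_t u+H(x,\nabla_x u)=0\quad\text{in }(0,T)\times\R^n
\end{equation}
forward in time from an initial function $g_0$, and then backward in time from the function obtained at time $T$. We ask when this brings us back to $g_0$, and when the two solutions agree along the way. Throughout the paper we assume that, for some $M>0$ and all $x,y,p,q\in\R^n$,
\begin{equation}\label{H}
\left\{\begin{array}{l}
|H(x,p)-H(x,q)|\leq M(1+|x|)\,|p-q|,\\[1mm]
|H(x,p)-H(y,p)|\leq M(1+|p|)\,|x-y|.
\end{array}\right.\tag{H}
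\end{equation}
We say that $H$ satisfies (A) if, in addition, $H(x,\cdot)$ is convex for every $x$. Our terminology is that of Misztela and Plaskacz \cite{MP}. The symbols $\partial_+$ and $\partial_-$ stand for the Fr\'echet superdifferential and subdifferential.

\begin{Def}
A function $u\in C([0,T]\times\R^n)$ is a \emph{forward solution} of \eqref{HJ} if at each $(t,x)\in(0,T)\times\R^n$
\begin{align}
&a+H(x,p)\leq0\quad\text{whenever }(a,p)\in\partial_+u(t,x),\label{sub}\\
&a+H(x,p)\geq0\quad\text{whenever }(a,p)\in\partial_-u(t,x).\label{super}
\end{align}
Taken separately, \eqref{sub} and \eqref{super} define forward subsolutions and supersolutions. A \emph{backward solution} is defined by reversing both inequalities. A \emph{bilateral solution} is a solution of both kinds.
\end{Def}

\begin{Def}\label{rec}
Given $g_0\in C(\R^n)$, let $u$ be the forward solution with $u(0,\cdot)=g_0$, and let $w$ be the backward solution with $w(T,\cdot)=u(T,\cdot)$. The function $g_0$ is \emph{reconstructible in time $T$} if $w(0,\cdot)=g_0$.
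\end{Def}

We study two properties that a Hamiltonian may have.
\begin{itemize}
\item[\RT] A function $g_0\in C(\R^n)$ is reconstructible in time $T$ if and only if $g_0=v(0,\cdot)$ for some backward solution $v$ on $[0,T]\times\R^n$.
\item[\ET] If $g_0\in C(\R^n)$ is reconstructible in time $T$, then $u=w$ on $[0,T]\times\R^n$.
\end{itemize}
The main result of Misztela and Plaskacz \cite[Thm.~1.7]{MP} says that (A) implies \RT, together with the inequalities $u\geq w\geq v$. They ask whether \ET{} holds as well, and they prove it for $n=1$ and positively homogeneous $H(x,\cdot)$. We determine how far the hypothesis of their theorem can be weakened, and when its conclusion $u\geq w$ can be strengthened to $u=w$. Our conditions are necessary and sufficient for Hamiltonians such that
\begin{equation}\label{N}
\text{for every }x\in\R^n,\text{ if }H(x,\cdot)\text{ is affine, then it is constant.}\tag{N}
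\end{equation}
This holds, for instance, if each $H(x,\cdot)$ is even or is bounded from one side. Put
$$X=\{\,x\in\R^n\mid H(x,\cdot)\text{ is not constant}\,\}.$$

\begin{Th}\label{main}
Assume that $H$ satisfies \eqref{H}.
\begin{enumerate}
\item[\textbf{(a)}] Suppose that on each connected component of $X$ the functions $H(x,\cdot)$ are all convex or all concave. Then \RT{} holds for every $T>0$. Moreover, if $v$ is a backward solution and $g_0=v(0,\cdot)$, then $u\geq w\geq v$ over the components of the first kind and $u\leq w\leq v$ over those of the second kind.
\item[\textbf{(b)}] If \RT{} holds for arbitrarily small $T>0$, then each $H(x,\cdot)$ is convex or concave.
\item[\textbf{(c)}] Suppose that $H$ satisfies \eqref{N} or does not depend on $x$. Then \RT{} holds for every $T>0$ if and only if each $H(x,\cdot)$ is convex or concave.
\end{enumerate}
\end{Th}

\begin{Ex}
The Hamiltonian $H(x,p)=|p|\sin x_1$ has property \RT{} for all $T$, although neither $H$ nor $-H$ satisfies (A). On the other hand, let $n=1$ and $H(p)=\sin p$, and let $v$ be the backward solution with $v(T,x)=\pi|x|$. By Proposition \ref{segment} below, $v(0,\cdot)$ is not reconstructible in time $T$.
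\end{Ex}

Hamiltonians such as $\sin p$ therefore require a different criterion. We provide one in dimension one. By a \emph{complete integral on $[0,T]$} we mean a family $(S_k)_{k\in\R}$ of $C^1$ solutions of \eqref{HJ} on $[0,T]\times\R$ with the following properties: $S_k(t,x)$ is continuous in $(k,t,x)$, $S_k(0,x)=kx$, and $k\mapsto\partial_xS_k(t,x)$ maps $\R$ onto $\R$ for every $(t,x)$.

\begin{Th}\label{line}
Let $n=1$. Assume that $H$ satisfies \eqref{H}, that each $H(x,\cdot)$ is $M$-Lipschitz, and that there is a complete integral on $[0,T]$. Then a uniformly continuous function $g_0$ is reconstructible in time $T$ if and only if $g_0=v(0,\cdot)$ for some bilateral solution $v$ on $[0,T]\times\R$. In that case $u=w=v$.
\end{Th}

\begin{Ex}
Theorem \ref{line} applies to every Lipschitz function $H=H(p)$ and every $T$, with $S_k=kx-tH(k)$. A complete integral also exists if $H\in C^2(\R^2)$, $\|D^2H\|\leq C$ and $CT<\ln2$. Indeed, up to time $T$ the derivative of the Hamiltonian flow differs from the identity by at most $\exp(CT)-1<1$, so the method of characteristics yields $S_k$. To obtain $\partial_xS_k(t,x)=p$, take for $k$ the initial momentum of the characteristic through $(t,x,p)$.
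\end{Ex}

We turn to property \ET{} under assumption (A). Let
$$L(x,q)=\sup_{p\in\R^n}\{\langle q,p\rangle-H(x,p)\},\qquad G(x)=\overline{\{\,q\mid L(x,q)<\infty\,\}}.$$
A \emph{minimizer} is an absolutely continuous arc $\gamma:[0,T]\to\R^n$ whose action $\int_0^TL(\gamma,\dot\gamma)\,dt$ is finite and is least among the arcs with the same endpoints. Our first condition concerns only the velocity sets $G(x)$.
\begin{itemize}
\item[(C)] Each $G(x)$ is a segment $f(x)+[-1,1]\,e(x)$, possibly reduced to a point, and the Lie bracket $b=Df\,e-De\,f$ is a multiple of $e$ almost everywhere on $\{e\neq0\}$.
\end{itemize}
This involves no additional smoothness: $f$ is automatically Lipschitz, and on $\{e\neq0\}$ the sign of $e$ can be chosen locally so that $e$ is Lipschitz (see Section \ref{prel}). For $n=1$ condition (C) always holds.

Let $n\geq2$ and assume \eqref{N} and (C). A \emph{sheet} is a map $\Lambda(t,s)=\Phi_t(\sigma(s))$, where $\Phi$ is the flow of $f$ and $\sigma:\R\to\{e\neq0\}$ is a $C^1$ curve with $\sigma'=\pm e(\sigma)$. For $n=1$ we do not assume \eqref{N}, and the only sheet is by definition $\Lambda(t,s)=s$. Our second condition says that a region of a sheet enclosed by two minimizers is filled with minimizers.
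\begin{itemize}
\item[\DT] Let $\Lambda$ be a sheet. Let $s_-\leq s_+$ be Lipschitz functions on $[0,T]$ that agree at $0$ and at $T$, and suppose that both arcs $\Lambda(t,s_\pm(t))$ are minimizers. Then for all $t_0\in[0,T]$ and $s_0\in[s_-(t_0),s_+(t_0)]$ some minimizer with the same endpoints passes through $\Lambda(t_0,s_0)$ at time $t_0$.
\end{itemize}

\begin{Th}\label{equal}
Assume that $H$ satisfies \textup{(A)}.
\begin{enumerate}
\item[\textbf{(a)}] If \ET{} holds for arbitrarily small $T>0$, then \textup{(C)} holds.
\item[\textbf{(b)}] Suppose that $n=1$, or that \eqref{N} and \textup{(C)} hold. Then, for each $T>0$, \ET{} is equivalent to \DT.
\end{enumerate}
Hence, if $n=1$ or \eqref{N} holds, then \ET{} holds for all $T>0$ if and only if \textup{(C)} holds and \DT{} holds for all $T>0$.
\end{Th}

\begin{Cor}\label{cases}
Assume that $H$ satisfies \textup{(A)}.
\begin{enumerate}
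\item[\textbf{(a)}] If $H=H(p)$ and $T>0$, then \ET{} holds if and only if $H(p)=\langle f,p\rangle+h(\langle e,p\rangle)$ for some $f,e\in\R^n$ and $h:\R\to\R$.
\item[\textbf{(b)}] If $H$ is positively homogeneous in $p$ and satisfies \eqref{N}, then \ET{} holds for all $T>0$ if and only if \textup{(C)} holds.
\end{enumerate}
\end{Cor}

\begin{Ex}\label{exs}
Let $n=2$. Property \ET{} holds for $H=|x_1p_2-x_2p_1|$ and fails for $H=|p|$, whatever $T$ is. For $H=|p_1|+x_1p_2$ the velocity sets are segments but the bracket condition is violated, so \ET{} fails for all small $T$.

Let $n=1$ and $H=|p|+|x|$. Then $L(x,q)=-|x|$ for $|q|\leq1$, and $L=\infty$ otherwise. The only minimizers from $0$ to $0$ are $\pm\min\{t,T-t\}$. So \DT{} and \ET{} fail for every $T$.
\end{Ex}

When $H$ depends on $x$ and \eqref{N} fails, a gap remains between parts (a) and (b) of Theorem \ref{main}, and for $n\geq2$ Theorem \ref{equal} gives only a necessary condition.

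Forward and backward solutions were compared before \cite{MP} by Barron, Cannarsa, Jensen and Sinestrari \cite{BCJS}, in connection with regularity. The time-reversed form of \RT{} describes reachable terminal functions. It is proved in \cite{EZ1,EZ2} for convex $H(p)$, in \cite{CCH} for Tonelli Hamiltonians, and in \cite{CCS} for contact Tonelli Hamiltonians. These results allow superlinear growth in $p$, which we do not consider, and all of them rely on convexity. The alternative ``convex or concave'' also occurs in a different problem, the coincidence of variational and viscosity solutions studied by Roos \cite{Ro}.

Concerning \ET, Colombo and Perrollaz \cite{CP} obtained reversible solutions for smooth uniformly convex $H(p)$ in dimension one. It is known that reversibility can fail when $H$ depends on $x$; see Colombo, Perrollaz and Sylla \cite[Sect.~4]{CPS}, who also discuss the earlier \cite[Ex.~6.3]{BCJS}. In the example of \cite{CPS} two characteristics leave one point and meet again, and the last part of Example \ref{exs} uses this mechanism. What is new in Theorem \ref{equal} is the characterization.

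Section \ref{prel} collects the known facts that we use. In Section \ref{gs} we express \RT{} and \ET{} as operator identities and show that they survive scaling limits. Theorems \ref{main} and \ref{line} are proved in Section \ref{proofs}. Theorem \ref{equal} and Corollary \ref{cases} are proved in Section \ref{when}.

\section{Preliminaries on viscosity solutions and control problems}\label{prel}

\noindent We use two symmetries. A function $w$ is a backward solution for $H$ exactly when $w(T-t,x)$ is a forward solution for $-H$. The map $u\mapsto-u$ takes forward and backward solutions for $H$ to solutions of the same kind for $-H(x,-p)$. By the first symmetry, each of the following classical facts has a backward counterpart. For (a) and uniqueness see \cite[Chap.~III, Sect.~3]{BC}. Existence and the Lipschitz bound follow from \cite{So} by truncation and (a). For (c) see \cite{BE}.

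\begin{Th}\label{visc}
Assume that $H$ satisfies \eqref{H}.
\begin{enumerate}
\item[\textbf{(a)}] Let $H(x,\cdot)$ be $C$-Lipschitz for $|x-x_0|\leq r$. Let $u_1,u_2$ be continuous, and let them be a forward subsolution and a forward supersolution for $t_0<t<T$, $|x-x_0|<r$. If $u_1\leq u_2$ on this ball at time $t_0$, then $u_1(t,x)\leq u_2(t,x)$ whenever $t_0\leq t\leq T$ and $|x-x_0|\leq r-C(t-t_0)$.
\item[\textbf{(b)}] Every $g\in C(\R^n)$ is the initial value of exactly one forward solution. If $g$ is Lipschitz, this solution is Lipschitz in $x$, with a constant depending only on $M$, $T$ and the Lipschitz constant of $g$.
\item[\textbf{(c)}] If $H=H(p)$ and $g$ is convex and Lipschitz, then the solution at time $t$ is $(g^*+tH)^*$, where $*$ denotes the Legendre-Fenchel transform \textup{(}Hopf's formula\textup{)}.
\end{enumerate}
\end{Th}

We write $F_tg$ for the value at time $t$ of the forward solution that starts from $g$. We write $B_tg$ for the value at time $0$ of the backward solution that equals $g$ at time $t$. The next statement is taken from \cite[Thms.~1.7 and 2.2, Sects.~3 and 4]{MP}.

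\begin{Th}\label{MP}
Assume that $H$ satisfies \textup{(A)}. Then, for $g\in C(\R^n)$,
\begin{align*}
F_tg(z)&=\min_{\gamma(t)=z}\Big\{g(\gamma(0))+\int_0^tL(\gamma,\dot\gamma)\,ds\Big\},\\
B_tg(z)&=\max_{\gamma(0)=z}\Big\{g(\gamma(t))-\int_0^tL(\gamma,\dot\gamma)\,ds\Big\},
\end{align*}
where $\gamma$ runs over absolutely continuous arcs and both extrema are attained. Moreover, $B_TF_Tg\leq g$ and $F_TB_TF_T=F_T$. Finally, \RT{} holds, with $u\geq w\geq v$.
\end{Th}

Assume (A) for the rest of this section. The support function of $G(x)$ is the recession function
$$H^\infty(x,p)=\lim_{\eps\to0+}\eps H(x,p/\eps).$$
It satisfies (A), and $|H^\infty(x,p)-H^\infty(y,p)|\leq M|p||x-y|$. Thus $G$ has nonempty compact convex values and is $M$-Lipschitz in the Hausdorff distance. Solutions of $\dot\gamma\in G(\gamma)$ will be called \emph{trajectories}, and $\cR_t(A)$ denotes the set of points they reach from $A$ at time $t$. It is compact if $A$ is compact. The Hamiltonian $H^\infty$ corresponds to a Mayer problem, and its operators are
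\begin{equation}\label{Mayer}
F^\infty_tg(z)=\min\{\,g(x)\mid z\in\cR_t(x)\,\},\qquad B^\infty_tg(z)=\max\{\,g(y)\mid y\in\cR_t(z)\,\}.
\end{equation}
Every arc of finite action is a trajectory. By Gronwall's lemma, the trajectories on $[0,T]$ that meet a given bounded set are equi-Lipschitz. The function $L$ is lower semicontinuous and convex in $q$, and $L(x,q)\geq-H(x,0)$. Hence the action is lower semicontinuous under uniform convergence of trajectories \cite{Io}.

Suppose that $G(x)=f(x)+[-1,1]\,e(x)$ for all $x$. Then $\langle f(x),p\rangle$ and $|\langle e(x),p\rangle|$ are the odd and even parts of $H^\infty(x,\cdot)$, so they are Lipschitz in $x$. It follows that $f$ and $|e|$ are $M$-Lipschitz. If $e(x_0)\neq0$, take a basis of vectors $p$ close to $e(x_0)$. Near $x_0$ the sign of $e(x)$ can be chosen to make all the products $\langle e(x),p\rangle$ positive, and then $e$ is Lipschitz. We denote the local flow of such a branch of $e$ by $\Psi$.

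\begin{Rem}\label{var}
Let $V$ be a Lipschitz vector field with flow $\varphi$, and suppose that $V$ is differentiable at $\varphi_t(x)$ for almost every $t$. Then each $\varphi_t$ is differentiable at $x$, and $Z(t)=D\varphi_t(x)$ solves $\dot Z=DV(\varphi_t(x))Z$. Indeed, $\varphi_t(x+h)-\varphi_t(x)$ solves this equation up to an error that is $O(|h|)$ uniformly in $t$ and $o(|h|)$ for almost every $t$. It remains to use dominated convergence and Gronwall's lemma.
\end{Rem}

\section{General setting: identities and their limits}\label{gs}

\noindent The reconstructible functions are the fixed points of $B_TF_T$, and they lie in the range of $B_T$. Therefore \RT{} is equivalent to
\begin{equation}\label{idR}
B_TF_TB_T=B_T.
\end{equation}
Under (A), Theorem \ref{MP} shows that \ET{} is equivalent to
\begin{equation}\label{idE}
F_tB_T=B_{T-t}F_TB_T\quad\text{for all }t\in[0,T].
\end{equation}

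\begin{Prop}\label{limit}
Let $H_j$ satisfy \eqref{H} with a common constant, and let $H_j\to H$ locally uniformly. If one of the identities \eqref{idR}, \eqref{idE} holds for every $H_j$, then it holds for $H$.
\end{Prop}

\begin{proof}
It suffices to show that $g_j\to g$ implies $F_t^jg_j\to F_tg$, both locally uniformly; the backward operators are then covered by symmetry. By repeated use of Theorem \ref{visc}(a), for each $r$ there is $r'$, independent of $j$, such that
$$\sup_{|x|\leq r}|F_t^jg-F_t^jg'|\leq\sup_{|x|\leq r'}|g-g'|\quad\text{for }t\leq T\text{ and }g,g'\in C(\R^n).$$
The same estimate holds for $F_t$. So we may assume that $g_j=g$ is a fixed Lipschitz function. By Theorem \ref{visc}(b) and the equation, the solutions are then locally equi-Lipschitz in $(t,x)$. By stability of viscosity solutions, every limit of a subsequence is the forward solution for $H$ that starts from $g$.
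\end{proof}

\begin{Cor}\label{scale}
\textbf{\textup{(a)}} Let $x_0\in\R^n$. If $H$ satisfies \eqref{idR} for arbitrarily small $T$, then the Hamiltonian $p\mapsto H(x_0,p)$ satisfies it for every $T$. The same is true of \eqref{idE}.

\textbf{\textup{(b)}} If $H$ satisfies \textup{(A)} and \ET, then $H^\infty$ satisfies \ET.
\end{Cor}

\begin{proof}
(a) The substitution $\eps^{-1}u(\eps t,x_0+\eps x)$ turns either identity for $H$ with horizon $\eps T$ into the same identity for $H(x_0+\eps x,p)$ with horizon $T$. For $\eps\leq1$ these Hamiltonians satisfy \eqref{H} with the constant $M(1+|x_0|)$. Apply Proposition \ref{limit} along a suitable sequence $\eps\to0$.

(b) Multiplying solutions by $\eps$ replaces $H$ with $\eps H(x,p/\eps)$ and preserves \eqref{idE}. For $\eps\leq1$ these Hamiltonians satisfy \eqref{H} with the constant $M$. Hence they converge to $H^\infty$ locally uniformly, and Proposition \ref{limit} applies.
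\end{proof}

This leads to a covering property of reachable sets.

\begin{Prop}\label{cover}
Assume that $H$ satisfies \textup{(A)} and $(\mathrm E_{2t})$. Then the following holds.
\begin{itemize}
\item[$(\mathrm P_t)$] If $A$ is compact and $\cR_t(z)\subset\cR_{2t}(A)$, then there is a point $x$ such that $z\in\cR_t(x)$ and $\cR_{2t}(x)\subset\cR_{2t}(A)$.
\end{itemize}
\end{Prop}

\begin{proof}
By Corollary \ref{scale}(b), the operators \eqref{Mayer} satisfy \eqref{idE} with $T=2t$. Put $g=\dist(\cdot,\cR_{2t}(A))$ and $g_0=B^\infty_{2t}g$. Then $g_0\geq0$, and $g_0(x)=0$ exactly when $\cR_{2t}(x)\subset\cR_{2t}(A)$. In particular $g_0=0$ on $A$, so $F^\infty_{2t}g_0=0$ on $\cR_{2t}(A)$. Consequently $F^\infty_tg_0(z)=B^\infty_tF^\infty_{2t}g_0(z)=0$. A point $x$ that realizes the minimum in $F^\infty_tg_0(z)$ has the required properties.
\end{proof}

\section{Proofs of the two reconstruction criteria}\label{proofs}

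\noindent We begin by testing \eqref{idR} on the maximum of two linear functions.

\begin{Prop}\label{segment}
Let $H=H(p)$ be Lipschitz and let $g(x)=\max\{\langle p_0,x\rangle,\langle p_1,x\rangle\}$ with $p_0\neq p_1$. If $B_Tg$ is reconstructible in time $T$, then $H$ is convex or concave on the segment $I=[p_0,p_1]$.
\end{Prop}

\begin{proof}
Let $\co$ denote the convex envelope on $I$, and put
$$\phi_1=\co(-TH),\qquad\phi_2=\co(\phi_1+TH),\qquad\phi_3=\co(\phi_2-TH).$$
Extend these functions by $+\infty$ outside $I$. By Hopf's formula, they are the Legendre-Fenchel transforms of $B_Tg$, $F_TB_Tg$ and $B_TF_TB_Tg$. So $\phi_3=\phi_1$. Since $\phi_3\leq\phi_2-TH\leq\phi_1$ on $I$, the function $\phi_1+TH$ equals $\phi_2$ and is therefore convex. It is also nonpositive. If it vanishes at an interior point of $I$, it vanishes on all of $I$, and $TH=-\phi_1$ is concave. Otherwise $\phi_1<-TH$ in the whole interior of $I$. Then the envelope $\phi_1$ is affine, and $TH=\phi_2-\phi_1$ is convex.
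\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) Let $v$ be a backward solution, and let $u,w$ correspond to $g_0=v(0,\cdot)$. Let $\Omega$ be a component of the open set $X$. We show that $w(0,\cdot)=g_0$ on $\Omega$ and that the stated inequalities hold over $\Omega$. By the symmetry $u\mapsto-u$ we may assume that $H(x,\cdot)$ is convex for $x\in\Omega$. By Theorem \ref{MP} we may assume that $\Omega\neq\R^n$.

If $z\in\partial\Omega$, then $H(z,\cdot)$ is constant, so $|H(x,p)-H(z,0)|\leq M|x-z|(1+|p|)$. By convexity, $H(x,\cdot)$ is Lipschitz with constant $M\dist(x,\partial\Omega)$ for $x\in\Omega$. Given $x_0\in\Omega$ at distance $d$ from $\partial\Omega$, apply Theorem \ref{visc}(a) with $r=d/2$ and $C=3Md/2$. It shows that two forward solutions over $\Omega$ that agree on $\Omega$ at some time agree at $x_0$ for a further time $1/(3M)$. This time does not depend on $x_0$. By iteration, a forward solution over $\Omega$ is determined by its initial values on $\Omega$. Likewise, a backward solution over $\Omega$ is determined by its terminal values on $\Omega$.

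Define $\tilde H(x,p)=H(x,p)$ for $x\in\Omega$ and $\tilde H(x,p)=H(x,0)$ for $x\notin\Omega$. A segment that joins $\Omega$ to its complement meets $\partial\Omega$, where the two formulas agree. Hence $\tilde H$ satisfies (A). Let $\tilde v$ be the backward solution for $\tilde H$ with $\tilde v(T,\cdot)=v(T,\cdot)$, and let $\tilde u,\tilde w$ be the solutions for $\tilde H$ that correspond to $\tilde v(0,\cdot)$. The previous paragraph gives, in turn, $\tilde v=v$, $\tilde u=u$ and $\tilde w=w$ over $\Omega$. Our claim now follows from Theorem \ref{MP} applied to $\tilde H$.

Over the interior of $\R^n\setminus X$ the equation reads $\partial_tu=-H(x,0)$, so there $u=w=v=g_0(x)-tH(x,0)$. Thus $w(0,\cdot)=g_0$ on a dense set, and hence everywhere.

(b) By Corollary \ref{scale}(a) we may assume that $H=H(p)$ is Lipschitz. By Proposition \ref{segment}, $H$ is convex or concave on every segment. Exhausting a line by segments, we obtain the same on every line. Therefore the limit
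$$\rho(q)=\lim_{s\to\infty}\frac{H(p+sq)+H(p-sq)}{s}$$
exists. Since $H$ is Lipschitz, $\rho$ does not depend on $p$ and is continuous. It is also even and positively homogeneous. On every line of direction $q\neq0$, the function $H$ is convex and not affine if $\rho(q)>0$, concave and not affine if $\rho(q)<0$, and affine if $\rho(q)=0$. In the last case the Lipschitz condition forces the slope to be the same on all these lines.

Suppose that $H$ is neither convex nor concave. Then $\rho(q_1)>0>\rho(q_2)$ for some $q_1,q_2$, which must be linearly independent. By continuity, $\rho$ vanishes at an interior point $q'$ of $[q_1,q_2]$ and at an interior point $q''$ of $[q_1,-q_2]$. It follows that $H(s'q'+s''q'')$ is affine in $(s',s'')$. But $q_1$ is a linear combination of $q'$ and $q''$, so $\rho(q_1)=0$. This is a contradiction.

(c) Necessity is (b). If $H$ does not depend on $x$, sufficiency is immediate from (a). Assume \eqref{N}, and let each $H(x,\cdot)$ be convex or concave. The points of $X$ at which it is convex and those at which it is concave form two relatively closed sets that cover $X$. By \eqref{N} these sets are disjoint. So each component of $X$ lies in one of them, and (a) applies.
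\end{proof}

The next proof counts the oscillations of a solution around the members of the complete integral. Monotonicity of such counts is a classical idea that goes back to Sturm; compare the lap number of Matano \cite{Ma}.

\begin{proof}[Proof of Theorem \ref{line}]
If $g_0=v(0,\cdot)$ with $v$ bilateral, then $u=w=v$ by uniqueness. Conversely, let $g_0$ be uniformly continuous and reconstructible. We must show that $u$ is a backward solution. For $k\in\R$ put $U=u-S_k$ and $W=w-S_k$. Then $U=W$ at $t=0$ and at $t=T$.

\emph{Step 1: high and low curves.} If $(a,p)\in\partial_+U(t,x)$, then
$$a\leq H(x,\partial_xS_k)-H(x,p+\partial_xS_k)\leq M|p|.$$
Similarly $a\geq-M|p|$ on $\partial_-U(t,x)$. Compare $U$ with constants, using Theorem \ref{visc}(a) for the Hamiltonians $\mp M|p|$. For $t'<t$ we get
\begin{equation}\label{cone}
\min_{|y-x|\leq M(t-t')}U(t',y)\;\leq\;U(t,x)\;\leq\;\max_{|y-x|\leq M(t-t')}U(t',y).
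\end{equation}
Fix numbers $c_-<c_+$. Call a point \emph{high} for $U$ if $U\geq c_+$ there, and \emph{low} if $U\leq c_-$. Apply \eqref{cone} on finer and finer partitions of $[0,t]$ and use the Arzel\`a-Ascoli theorem. This shows that every high point $(t,x)$ is the end of an $M$-Lipschitz curve over $[0,t]$ that consists of high points. The same holds for low points. The function $W$ has these properties with time reversed.

\emph{Step 2: the number of oscillations is constant.} Call $k$ \emph{regular} if $g_0(x)-kx$ is unbounded on each of the two half-lines. At most two values of $k$ are not regular. Let $k$ be regular. By uniform continuity there are $x_-<0<x_+$, as far from $0$ as we wish, such that each of the intervals $\{|x-x_\pm|\leq2MT\}$ is entirely high or entirely low at time $0$. By \eqref{cone}, the rectangle $[0,T]\times\{|x-x_\pm|\leq MT\}$ has the same type for $U$. Since $W=U$ at time $T$, the segment $[0,T]\times\{x_\pm\}$ has this type for $W$ too.

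Let $J=[x_-,x_+]$. A high curve that starts in $J$ can leave $J$ only through a high side. So it remains high when we compose it with the nearest-point projection onto $J$. The same is true of low curves. Thus all the curves of Step 1 that start in $J$ may be taken inside $J$.

Let $\nu_U(t)$ be the largest number of points of $J$ that are high for $U$ at time $t$ and are pairwise separated by low points. It is finite because $U(t,\cdot)$ is uniformly continuous on $J$. Define $\nu_W(t)$ in the same way. A high curve and a low curve never meet, so they keep their order. Hence $\nu_U$ is nonincreasing and $\nu_W$ is nondecreasing. Since
$$\nu_U(0)=\nu_W(0)\leq\nu_W(T)=\nu_U(T),$$
the function $\nu_U$ is constant.

\emph{Step 3: the backward inequalities.} Suppose that $0<t_0<T$, $(a,p)\in\partial_+u(t_0,x_0)$ and $a+H(x_0,p)=-\theta<0$. Choose $k$ with $\partial_xS_k(t_0,x_0)=p$. Then $(-\theta,0)\in\partial_+U(t_0,x_0)$, so for a small $h>0$
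$$c_-:=\max_{|x-x_0|\leq(M+1)h}U(t_0+h,x)\;<\;U(t_0,x_0)=:c_+.$$
With $h$ fixed, this strict inequality persists under a small change of $k$. So we may assume that $k$ is regular. Apply Step 2 with these levels and with an interval $J$ that contains $\{|x-x_0|\leq(2M+1)h\}$.

At time $t_0+h$ the interval $\{|x-x_0|\leq(M+1)h\}$ is low. Low curves from its two ends arrive at time $t_0$ at points $y_-<x_0<y_+$. Take $\nu_U(t_0+h)$ high points at time $t_0+h$, together with low points that separate them, and follow their curves back to time $t_0$. The high points remain separated and arrive outside $[y_-,y_+]$. The point $x_0$ is high at time $t_0$, and $y_\pm$ separate it from all of them. Thus $\nu_U(t_0)>\nu_U(t_0+h)$, contrary to Step 2.

We conclude that $a+H(x,p)\geq0$ on $\partial_+u(t,x)$. The same argument for $-U$ and $-W$ gives $a+H(x,p)\leq0$ on $\partial_-u(t,x)$. So $u$ is bilateral.
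\end{proof}

\section{When do the forward and backward solutions coincide?}\label{when}

\noindent In this section $H$ satisfies (A). In Subsections \ref{s-const} and \ref{s-one} we derive the two parts of (C) from the covering property of Proposition \ref{cover}; together they prove Theorem \ref{equal}(a). In Subsection \ref{s-sheet} we show that under \eqref{N} and (C) trajectories cannot leave a sheet, and we deduce Theorem \ref{equal}(b).

\subsection{Mayer problem with a constant velocity set}\label{s-const}
If $G\equiv K$, then $\cR_t(A)=A+tK$.

\begin{Prop}\label{plane}
If $K\subset\R^2$ is compact and convex with nonempty interior, then $(\mathrm P_1)$ fails for $G\equiv K$.
\end{Prop}

\begin{proof}
Suppose first that $K$ is not a triangle, and fix four of its extreme points. The boundary of $K$ contains segments of at most countably many directions. So we can choose linear coordinates in which no boundary segment is vertical and the four points have distinct abscissae. Let $[m_0,m_3]$ be the set of abscissae of points of $K$, and let $\ell(m)$ be the length of the vertical chord of $K$ over $m$. Then $\ell$ is concave and $\ell(m_0)=\ell(m_3)=0$.

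Two of the four points have abscissae $m_1<m_2$ in $(m_0,m_3)$. The function $\ell$ is not affine near $m_1$ or near $m_2$. Otherwise the upper and lower boundaries of $K$ would both be affine there, and no extreme point could lie over that abscissa. Fix $\zeta\in(m_1,m_2)$. Then $\ell$ is affine neither on $[m_0,\zeta]$ nor on $[\zeta,m_3]$, so
$$\delta:=\min\Big\{2\ell\Big(\frac{\zeta+m_0}2\Big),\;2\ell\Big(\frac{\zeta+m_3}2\Big)\Big\}>\ell(\zeta).$$
Put $a=(0,\delta)$ and $A=\{0,a\}$. Since $\ell(\zeta)<\delta$, there is a point $z\in K+[0,a]$ with abscissa $\zeta$ that does not belong to $A+K$.

The set $z+K$ lies in $2K+[0,a]$, and its abscissae fill $[\zeta+m_0,\zeta+m_3]$. By concavity, the chords of $2K$ over this interval have length at least $\delta$. Hence $z+K\subset A+2K$. Now let $x+2K\subset A+2K$. Comparing abscissae, we see that $x$ has abscissa $0$. The set $2K$ has a single rightmost point, so $x\in A$. Then $z\notin x+K$, and $(\mathrm P_1)$ fails.

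Suppose now that $K$ is a triangle with vertices $k_1,k_2,k_3$. In space-time $\R\times\R^2$ use affine coordinates $y$ with origin $(1,0)$ and basis $(1,k_1),(1,k_2),(1,k_3)$. Then time equals $1+y_1+y_2+y_3$, and $y'$ is reachable from $y$ exactly when $y'\geq y$ coordinatewise. Let $z$ be the origin, and let $A$ consist of the following points at time $0$:
$$a^1=\tfrac13(1,-4,0),\qquad a^2=\tfrac13(0,1,-4),\qquad a^3=\tfrac13(-4,0,1).$$
A point $y\geq0$ at time $2$ has a coordinate $y_i\geq\frac13$, and then $y\geq a^i$. Thus $\cR_1(z)\subset\cR_2(A)$. Let $x$ be a point as in $(\mathrm P_1)$. Then $x\leq0$ and $x_1+x_2+x_3=-1$. The point $x+(2,0,0)$ must dominate some $a^i$. Its last two coordinates are nonpositive, so $i=1$, and hence $x_3\geq0$. By cyclic symmetry $x\geq0$, which is impossible.
\end{proof}

\begin{Cor}\label{rank}
If \ET{} holds for arbitrarily small $T$, then every $G(x_0)$ is a segment or a point.
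\end{Cor}

\begin{proof}
Let $K=G(x_0)$. By both parts of Corollary \ref{scale}, the support function of $K$ is a Hamiltonian with property $(\mathrm E_2)$. If $\dim K\geq2$, choose a linear surjection $Q:\R^n\to\R^2$ such that $QK$ has nonempty interior. On functions $g\circ Q$, the operators \eqref{Mayer} for $K$ act as those for $QK$ act on $g$. So the support function of $QK$ also has property $(\mathrm E_2)$. This contradicts Propositions \ref{cover} and \ref{plane}.
\end{proof}

\subsection{Mayer problem with one control}\label{s-one}
We first treat a model system. Then we obtain it as a scaling limit wherever the bracket condition fails. The scaling is the nilpotent approximation of geometric control theory (see \cite{He}), carried out here for Lipschitz fields.

\begin{Ex}\label{double}
Property $(\mathrm P_1)$ fails for the planar system $\xi'=\alpha$, $\eta'=\xi$, $|\alpha|\leq1$. Indeed, here
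$$\cR_t(0,0)=\big\{\,(\xi,\eta)\;\big|\;|\xi|\leq t,\ |\eta-t\xi/2|\leq(t^2-\xi^2)/4\,\big\},$$
and vertical translations commute with the dynamics. Let $A=\{(0,0),(0,1)\}$ and $z=(0,\frac12)$. Since $z$ is a rest point for $\alpha=0$, we have $\cR_1(z)\subset\cR_2(z)\cap\{|\xi|\leq1\}$. For $|\xi|\leq1$ the vertical chords of $\cR_2(0,0)$ have length at least $\frac32$, so $\cR_1(z)\subset\cR_2(A)$. If $\cR_2(x)\subset\cR_2(A)$, then comparing the abscissae and the rightmost points gives $x\in A$. However, $z\notin\cR_1(A)$.
\end{Ex}

\begin{proof}[Proof of Theorem \ref{equal}\,\textup{(a)}]
By Corollary \ref{rank}, $G=f+[-1,1]\,e$. By Proposition \ref{cover}, $(\mathrm P_\eps)$ holds along a sequence $\eps\to0$. Suppose that $b$ and $e$ are linearly independent on a set of positive measure. We work in a ball that meets this set in positive measure and in which $e$ is Lipschitz and nonzero. In this ball the trajectories are the solutions of $\dot\gamma=f(\gamma)+\alpha e(\gamma)$ with measurable $|\alpha|\leq1$.

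\emph{Step 1: choice of a base point.} For small $(t,s)$ the maps $\Psi_s\circ\Phi_t$ are uniformly bi-Lipschitz, and they tend to the identity as $(t,s)\to0$. Approximating $b$ by continuous functions, we see that $b\circ\Psi_s\circ\Phi_t\to b$ in $L^1_{\rm loc}$. By Fubini's theorem and a diagonal argument, we can pass to a subsequence of $\eps$ and choose $x_0$ with the following three properties, where $\Sigma(t,s)=\Psi_s(\Phi_t(x_0))$. First, $b_0=b(x_0)$ and $e(x_0)$ are linearly independent. Second, $f$ and $e$ are differentiable at $\Sigma(t,s)$ for almost all small $(t,s)$. Third,
\begin{equation}\label{Leb}
\int_0^2\!\!\int_{-k}^k|b(\Sigma(\eps\tau,\eps\xi))-b_0|\,d\xi\,d\tau\to0\quad\text{for every }k>0.
\end{equation}

We have $\partial_s\Sigma=e(\Sigma)$ everywhere. By Remark \ref{var}, for almost every $t$ the derivative $\partial_t\Sigma(t,s)$ exists for all small $s$ and solves $\partial_s\partial_t\Sigma=De(\Sigma)\,\partial_t\Sigma$. For these $t$, the function $r=f(\Sigma)-\partial_t\Sigma$ satisfies $r(t,0)=0$ and $\partial_sr=b(\Sigma)+De(\Sigma)\,r$. Therefore, uniformly in these $t$,
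\begin{equation}\label{r}
r(t,s)=\int_0^sb(\Sigma(t,s'))\,ds'+O(s^2).
\end{equation}

\emph{Step 2: the scaling limit.} Let $Y$ be a linear hyperplane that contains $b_0$ but not $e(x_0)$. For small $t$, the map $(s,y)\mapsto\Sigma(t,s)+y$ is $C^1$ near the origin of $\R\times Y$, and its derivative is close to a fixed isomorphism. So these maps are uniformly bi-Lipschitz on a fixed neighbourhood of the origin, and their images contain a fixed neighbourhood of $x_0$. At time $t=\eps\tau$, where $0\leq\tau\leq2$, we use the coordinates $(\xi,\eta)\in\R\times Y$ given by
$$\Theta_\tau(\xi,\eta)=\Sigma(\eps\tau,\eps\xi)+\eps^2\eta.$$
An error $o(\eps^2)$ in $\R^n$ is an error $o(1)$ in these coordinates.

Let $(\xi,\eta)$ be a solution on $[0,2]$ of
\begin{equation}\label{model}
\xi'=\alpha(\tau),\qquad\eta'=\xi\,b_0,\qquad|\alpha|\leq1.
\end{equation}
Let $\gamma$ solve $\dot\gamma=f(\gamma)+\alpha(t/\eps)\,e(\gamma)$ with $\gamma(\eps\tau_0)=\Theta_{\tau_0}(\xi(\tau_0),\eta(\tau_0))$ for some $\tau_0\in[0,2]$. We claim that
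\begin{equation}\label{approx}
\gamma(\eps\tau)=\Theta_\tau(\xi(\tau),\eta(\tau))+o(\eps^2),
\end{equation}
uniformly in $\tau$, $\tau_0$, $\alpha$ and in $(\xi(\tau_0),\eta(\tau_0))$ from a bounded set. Put $s(t)=\eps\xi(t/\eps)$ and $d(t)=\gamma(t)-\Sigma(t,s(t))$. Since $\partial_s\Sigma$ is continuous, the chain rule applies for almost every $t$ and gives
$$\dot d=f(\gamma)+\alpha e(\gamma)-\partial_t\Sigma-\alpha e(\Sigma)=r(t,s(t))+O(|d|).$$
Here $r(t,s(t))=O(\eps)$ and $d(\eps\tau_0)=\eps^2\eta(\tau_0)$, so $d=O(\eps^2)$ on $[0,2\eps]$. Integrating and using \eqref{r} and \eqref{Leb}, we obtain
$$d(\eps\tau)=\eps^2\eta(\tau_0)+\eps^2\int_{\tau_0}^\tau\xi(\tau')\,b_0\,d\tau'+o(\eps^2).$$
This is \eqref{approx}.

\emph{Step 3: the contradiction.} Let $\bar\cR_\tau$ denote the reachable sets of \eqref{model}. The plane $\R\times\R b_0$ is invariant for \eqref{model} in both directions of time, and on it \eqref{model} is the system of Example \ref{double}. Take $A$ and $z$ from that example.

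By \eqref{approx}, the coordinates at time $2\eps$ of any point $y\in\cR_\eps(\Theta_1(z))$ are within $o(1)$ of a point of $\bar\cR_1(z)\subset\bar\cR_2(A)$. Take a control that steers \eqref{model} from $A$ to the latter point, and use it backward from $y$. By \eqref{approx} with $\tau_0=2$, we arrive at time $0$ at a point whose coordinates are within $o(1)$ of $A$. Hence
$$\cR_\eps(\Theta_1(z))\subset\cR_{2\eps}(\Theta_0(A_\eps)),$$
where $A_\eps$ is a closed neighbourhood of $A$ whose radius tends to $0$.

By $(\mathrm P_\eps)$ there is $x_\eps$ with $\Theta_1(z)\in\cR_\eps(x_\eps)$ and $\cR_{2\eps}(x_\eps)\subset\cR_{2\eps}(\Theta_0(A_\eps))$. By \eqref{approx} with $\tau_0=1$, the coordinates of $x_\eps$ are bounded. Along a subsequence they converge to a point $\bar x$. The reachable sets of \eqref{model} are compact and depend continuously on the initial point. So \eqref{approx} yields $z\in\bar\cR_1(\bar x)$ and $\bar\cR_2(\bar x)\subset\bar\cR_2(A)$. The first relation places $\bar x$ in the invariant plane, and we have contradicted Example \ref{double}.
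\end{proof}

\subsection{Bolza problem on a sheet}\label{s-sheet}
Let $n\geq2$ and assume \eqref{N} and (C). Then $X=\{e\neq0\}$, and $G=\{0\}$ outside $X$. Since $G$ is Lipschitz, Gronwall's lemma gives the following facts. A trajectory that meets $\R^n\setminus X$ is constant. The trajectories on a bounded time interval that meet a given compact subset of $X$ stay in another compact subset of $X$. The same is true of the integral curves of $\pm e$, because $|e|$ is Lipschitz. So these curves extend to all of $\R$. In particular, for all $t_0\in[0,T]$ and $z_0\in X$ there is a sheet with $\Lambda(t_0,0)=z_0$.

A \emph{lift} of an arc $\gamma$ to a sheet $\Lambda$ is a Lipschitz function $s:[0,T]\to\R$ with $\gamma(t)=\Lambda(t,s(t))$. The next statement is a form of the Frobenius theorem for Lipschitz fields (compare \cite{Ra}). We include a proof of the version we need.

\begin{Prop}\label{lift}
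Suppose that $n=1$, or that \eqref{N} and \textup{(C)} hold. Let $\Lambda$ be a sheet. Every trajectory $\gamma$ on $[0,T]$ with $\gamma(t_0)=\Lambda(t_0,s_0)$ has a lift with $s(t_0)=s_0$. The lifts of trajectories that take some value in a given bounded set are equi-Lipschitz.
\end{Prop}

\begin{proof}
For $n=1$ a trajectory is its own lift, so let $n\geq2$. For $a\in X$, consider the map $(s,y)\mapsto\Psi_s(a+y)$, where $y\perp e(a)$. Near the origin it differs from $a+se(a)+y$ by a map with small Lipschitz constant. So it is a bi-Lipschitz chart around $a$. Let $\pi$ be the $y$-component of its inverse. The level sets of $\pi$ are integral arcs of $e$.

By (C) and Fubini's theorem, almost every $x\in X$ has the following property: for almost every $t\in\R$, the fields $f,e$ are differentiable at $\Phi_t(x)$, and $b=\lambda(t)e$ there. The function $\lambda$ is locally bounded. A continuous branch $\xi(t)$ of $e(\Phi_t(x))$ satisfies $\dot\xi=De\,f=Df\,\xi-\lambda\xi$. By Remark \ref{var},
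$$D\Phi_t(x)\,\xi(0)=\mu(t)\,\xi(t),\qquad\text{where }\mu(t)=\exp\int_0^t\lambda.$$
Thus $\Phi_t(\Psi_s(x))=\Psi_{\mu(t)s}(\Phi_t(x))+o(s)$, with the corresponding branches of $e$. So for each fixed $t$ the locally Lipschitz map $\pi\circ\Phi_t$ has zero derivative along $e$ at almost every point of its domain. By Fubini's theorem in a chart, it is locally constant along almost every integral arc of $e$. By continuity, it is locally constant along all of them.

Put $y(t)=\Phi_{-t}(\gamma(t))$. For almost every $t$ we have $\dot\gamma(t)=f(\gamma(t))+\alpha e(\gamma(t))$ with $|\alpha|\leq1$. Then $\gamma(t+h)=\Phi_h(\Psi_{\alpha h}(\gamma(t)))+o(h)$, and so
$$y(t+h)=\Phi_{-t}(\Psi_{\alpha h}(\gamma(t)))+o(h).$$
By the previous paragraph, $\pi\circ y$ has zero derivative almost everywhere, in every chart. Hence the Lipschitz arc $y$ stays locally on one integral arc of $e$. Since $y(t_0)=\sigma(s_0)$, we can write $y(t)=\sigma(s(t))$ near $t_0$, with $s(t_0)=s_0$ and
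$$|\dot s|=|\dot y|/|e(y)|.$$
The right-hand side is bounded, so $s$ continues to all of $[0,T]$. The same formula holds for every lift. If $s_0$ ranges over a bounded set and $t_0$ over $[0,T]$, then $\gamma$ and $y$ are equi-Lipschitz and stay in a fixed compact subset of $X$. This gives the uniform bound.
\end{proof}

In the next proof we exchange two minimizers for their pointwise maximum and minimum, a device familiar from Aubry-Mather theory \cite{Ba}. Crossing of optimal trajectories is also the idea behind \cite[Thm.~5.4]{MP}.

\begin{proof}[Proof of Theorem \ref{equal}\,\textup{(b)}]
For $g_0\in C(\R^n)$ and $g_T=F_Tg_0$ put
$$\Delta(\gamma)=g_0(\gamma(0))+\int_0^TL(\gamma,\dot\gamma)\,dt-g_T(\gamma(T))\;\geq\;0.$$
Call $\gamma$ \emph{optimal} if $\Delta(\gamma)=0$. An optimal arc is a minimizer, and every minimizer with the same endpoints is optimal. By Theorem \ref{MP},
\begin{equation}\label{gap}
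u(t,z)-w(t,z)=\min\{\,\Delta(\gamma)\mid\gamma(t)=z\,\}.
\end{equation}
Given a sheet, let $\cC$ be the set of lifts of optimal arcs. Write $\Delta(s)$ for the value of $\Delta$ on the arc $\Lambda(t,s(t))$. Two Lipschitz arcs have equal derivatives almost everywhere on the set where they coincide. Hence
$$\Delta(s_1\vee s_2)+\Delta(s_1\wedge s_2)=\Delta(s_1)+\Delta(s_2),$$
where $\vee$ and $\wedge$ denote the pointwise maximum and minimum. So $\cC$ is closed under both operations.

\emph{\DT{} implies \ET.} Let $g_0$ be reconstructible. By \eqref{gap}, every point of $\R^n$ is the initial point of an optimal arc and the terminal point of an optimal arc. Suppose that $u(t_0,z_0)\neq w(t_0,z_0)$. Then no optimal arc passes through $z_0$ at time $t_0$. If $n\geq2$, this forces $z_0\in X$, for otherwise the optimal arc starting at $z_0$ would be constant. In either case we can fix a sheet and a number $s_0$ with $\Lambda(t_0,s_0)=z_0$. The set $\cC$ is the union of
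$$\cC_-=\{\,s\in\cC\mid s(t_0)<s_0\,\}\quad\text{and}\quad\cC_+=\{\,s\in\cC\mid s(t_0)>s_0\,\}.$$

Let $I_\pm=\{\,s(0)\mid s\in\cC_\pm\,\}$. By Proposition \ref{lift}, $I_-\cup I_+=\R$. The lifts that take the value $s_0$ have a common Lipschitz constant $C$. So $I_+$ contains every number above $s_0+CT$, and $I_-$ contains every number below $s_0-CT$. Both sets are closed. Indeed, a sequence in $\cC_\pm$ with convergent initial values is equi-Lipschitz, so a subsequence converges uniformly. The limit belongs to $\cC$ by lower semicontinuity of the action. It cannot equal $s_0$ at $t_0$, so it belongs to $\cC_\pm$.

Since $\R$ is connected, there are $s_1\in\cC_-$ and $s_2\in\cC_+$ with $s_1(0)=s_2(0)$. The same reasoning at time $T$ gives $s_3\in\cC_-$ and $s_4\in\cC_+$ with $s_3(T)=s_4(T)$. Put
$$s_-=s_1\vee s_3\in\cC_-,\qquad s_+=s_-\vee(s_2\wedge s_4)\in\cC_+.$$
Then $s_-\leq s_+$. Equality holds at $0$ and at $T$, because $s_2\wedge s_4\leq s_-$ at these two times. By \DT, a minimizer with the same endpoints passes through $z_0$ at time $t_0$. It is optimal, which is a contradiction.

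\emph{\ET{} implies \DT.} Let $\Lambda$, $s_\pm$, $t_0$, $s_0$ be as in \DT. Let $x$ and $y$ be the common initial and terminal points of the two minimizers. Denote by $m(x')$ the infimum of the action over arcs from $x'$ to $y$ on $[0,T]$. The trajectories that end at $y$ form a compact set, so $m$ is bounded below and lower semicontinuous. Therefore
$$\omega(\delta)=\sup_{|x'-x|\leq\delta}\big(m(x)-m(x')\big)$$
is bounded, nonnegative and nondecreasing, and it tends to $0$ as $\delta\to0$. Take a continuous function $\tilde\omega\geq\omega$ with $\tilde\omega(0)=0$, and put $g(x')=\tilde\omega(|x'-x|)$. Then
\begin{equation}\label{touch}
g(x)=0,\qquad g\geq m(x)-m,
\end{equation}
and so $F_Tg(y)=m(x)$.

Let $g_0=B_TF_Tg$. By Theorem \ref{MP}, $g_0$ is reconstructible, $g_0(x)\leq0$ and $g_T(y)=m(x)$. Hence $\Delta(s_\pm)\leq0$, that is, $s_\pm\in\cC$. By \ET, \eqref{gap} and Proposition \ref{lift}, there is $s\in\cC$ with $s(t_0)=s_0$. Then $(s\vee s_-)\wedge s_+$ belongs to $\cC$. It is the lift of a minimizer from $x$ to $y$ that passes through $\Lambda(t_0,s_0)$ at time $t_0$.
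\end{proof}

\begin{proof}[Proof of Corollary \ref{cases}]
(a) The substitution $\eps^{-1}u(\eps t,\eps x)$ shows that \ET{} does not depend on $T$. Since $H=L^*$, the Hamiltonian has the stated form exactly when $G$ is a segment or a point. So necessity follows from Theorem \ref{equal}(a). If $G$ is a point, then \eqref{HJ} is a linear transport equation and $u=w$. If $G$ is a nondegenerate segment, then \eqref{N} and (C) hold and the sheets are affine maps. The action is convex, so convex combinations of minimizers with common endpoints are minimizers. This gives \DT.

(b) By Theorem \ref{equal}, it suffices to verify \DT{} under (C). Here $L(x,\cdot)$ vanishes on $G(x)$, so every trajectory is a minimizer. Take any trajectory through $\Lambda(t_0,s_0)$ at time $t_0$, and let $s$ be its lift with $s(t_0)=s_0$. Then $(s\vee s_-)\wedge s_+$ is the lift of a trajectory with the required properties.
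\end{proof}

\begin{Rem}
The complete integral cannot be omitted from Theorem \ref{line}. Let $n=1$, $H=|p|+|x|$ and $x=y=0$, as in Example \ref{exs}. A trajectory from $x'$ to $0$ satisfies $|\gamma(t)|\leq|x'|+\min\{t,T-t\}$, so $g(x')=T|x'|$ fulfils \eqref{touch}. The function $g_0=B_TF_Tg$ is then Lipschitz and reconstructible. The last part of the proof of Theorem \ref{equal}(b) shows that $u(T/2,0)>w(T/2,0)$, since no minimizer from $0$ to $0$ vanishes at time $T/2$.
\end{Rem}

\end{document}
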